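# Deep Clustering with Noisy Pairwise Annotations: Identifiability and Rates without Scattering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep constrained clustering (DCC) learns cluster memberships from a few binary similarity annotations. Nguyen, Ibrahim and Fu (2023) showed that the memberships remain identifiable under unknown annotator confusion. Their theorem needs sufficiently scattered memberships, a maximum-volume solution, infinitely many annotations, and one confusion matrix for all items. This work removes these four requirements for ReLU networks. Suppose the true logits have distinct slopes on one small patch of the feature distribution. Then every minimizer of the unregularized logistic loss has squared membership error $\widetilde O(S^4V/M)$. Here $M$ counts annotations, $V$ is a pseudo-dimension, and $S$ bounds the number of affine pieces of the network along a line. Under a stronger rank condition on the logits, the confusion matrix may also vary over an unknown partition of the feature space. For error rates below $1/3$, the rate in $M$ is then $M^{-1/5}$ with three or more clusters and $M^{-1/7}$ with two. Lower bounds show that all these exponents are optimal, as is the threshold $1/3$ for three or more clusters.

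## 1. Introduction

Asking whether two items are alike is often cheaper than asking for their labels. Constrained clustering uses such answers to guide the grouping of data (Wagstaff et al., 2001). Its deep version, DCC, trains a neural network that maps an item to its vector of cluster memberships.

Annotators confuse clusters, and a flexible network can fit the confused memberships in place of the true ones. Nguyen et al. (2023) resolved this ambiguity geometrically. They assumed that the true memberships spread out to the boundary of the probability simplex, and they selected the solution of largest volume. They named two limitations of their theorem: it has no finite-sample form, and it requires the same confusion for every item.

We use a different source of information, which is already present in their model. The true membership function is a softmax network. With ReLU activations, its log-ratios are piecewise affine. Mixing the memberships by a confusion matrix makes these log-ratios curved, so no other such network reproduces them exactly. This holds even when all memberships are far from the boundary of the simplex.

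**Contributions.** There are two main results.

First, we prove identifiability and generalization without any scattering or anchor condition and without volume maximization (Theorem 3.5). The bound holds for finite samples and for approximate minimizers. The number of annotations it needs depends only logarithmically on the number of items.

Second, we allow the confusion to depend on the item through an unknown group label (Theorem 4.3). We determine the optimal exponent of $M$ and, for three or more clusters, the threshold on the error rate.

In exchange, we assume piecewise affine logits and a continuous component in the features. Section 3.2 shows that the activation and the feature distribution must both be restricted in some way.

**Notation.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_k$ for a unit vector, $\mathbf 1$ for the all-one vector, and $\Pi$ for a permutation matrix. Exponentials and logarithms of vectors are entrywise. The feature law is $\mu$, and $\hat\mu$ is the empirical law of $x_1,\dots,x_N$. For a vector function $g$, let $\|g\|_\mu^2=\int\|g\|^2d\mu$ and $\|g\|_N^2=\int\|g\|^2d\hat\mu$. Positive constants $c,C$ may change from line to line. Throughout, $K,M,N\ge2$, and the usual measurability conditions are assumed.

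## 2. Background

**Problem Setting.** Items $x_1,\dots,x_N\in\mathbb R^D$ are i.i.d. from $\mu$. Item $x$ has a membership vector $f^\natural(x)$ in the probability simplex of $\mathbb R^K$. Pairs $(i_m,j_m)$, $m\in[M]$, are drawn independently and uniformly from $[N]\times[N]$. Given the items and pairs, the annotations $y_m\in\{0,1\}$ are independent. Their means are modeled by

$$P^\natural_{ij}=\langle Af^\natural(x_i),Af^\natural(x_j)\rangle=f^\natural(x_i)^\top B^\natural f^\natural(x_j).\tag{1}$$

Here $A$ is an unknown column-stochastic confusion matrix and $B^\natural=A^\top A$. A candidate consists of $f$ in a class $\mathcal F$ of softmax networks and $B\in[0,1]^{K\times K}$. It defines $P_{ij}=f(x_i)^\top Bf(x_j)$ and has loss

$$\mathsf{Loss}(P)=-\frac1M\sum_{m=1}^M\big[y_m\log P_{i_mj_m}+(1-y_m)\log(1-P_{i_mj_m})\big].$$

**The Geometric Guarantee.** Let $\mathbf M=[f(x_1),\dots,f(x_N)]$, and define $\mathbf M^\natural$ likewise. Theorem 4.1 of Nguyen et al. (2023) assumes that $f^\natural\in\mathcal F$, that $B^\natural\mathbf M^\natural$ has rank $K$, and that $\mathbf M^\natural$ satisfies the sufficiently scattered condition (SSC). The SSC requires in particular that

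$$\{v:\sqrt{K-1}\,\|v\|\le\mathbf 1^\top v\}\subseteq\operatorname{cone}(\mathbf M^\natural).\tag{2}$$

The theorem concerns the loss minimizer with the largest $\det(\mathbf M\mathbf M^\top)$. In the limit $M\to\infty$, this minimizer recovers $\mathbf M^\natural$ up to a permutation, and its squared error on unseen items is $\widetilde O(N^{-1/2})$.

**Challenges.** Besides the two limitations above, the SSC itself causes a difficulty. The left side of (2) contains $\mathbf 1-e_1$, which has a zero entry. Softmax outputs are strictly positive, and so are their nonzero conic combinations. Hence (2) and $f^\natural\in\mathcal F$ cannot both hold exactly, and the theorem describes an idealized, saturated network. We keep $f^\natural\in\mathcal F$ and discard the SSC.

## 3. Noisy DCC without Scattering

### 3.1 Model and Learning Criterion

We allow the model (1) to be inexact. The actual means $P^\circ_{ij}$ of the annotations may depend on the features in any way, provided that

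$$(P^\circ_{ij}-P^\natural_{ij})^2\le\nu^2P^\natural_{ij}(1-P^\natural_{ij})\quad\text{for all }i,j.\tag{3}$$

Fix $\zeta\ge0$. A *solution* is any candidate $(f^\star,B^\star)$ whose matrix $P^\star$ satisfies

$$\mathsf{Loss}(P^\star)\le\mathsf{Loss}(P^\natural)+\zeta.\tag{4}$$

The exact model corresponds to $\nu=0$. Every global minimizer is a solution with $\zeta=0$.

### 3.2 Performance Analysis

**Assumption 3.1 (Function Class).** The class $\mathcal F$ contains $f^\natural=\operatorname{softmax}\circ z^\natural$ and has the following properties.

(a) Each $f\in\mathcal F$ equals $\operatorname{softmax}\circ z$ for a continuous $z$. Every line in $\mathbb R^D$ splits into at most $S$ intervals on which $z$ is affine.

(b) The class $\{a^\top f+b^\top f':a,b\in\mathbb R^K,\ f,f'\in\mathcal F\}$ has pseudo-dimension at most $V$.

Consider fully connected ReLU networks with hidden widths $n_1,\dots,n_L$ and $W$ parameters. Layer $i$ cuts each existing interval into at most $n_i+1$ parts, so $S\le\prod_i(n_i+1)$.

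For (b), we use Theorem 8.14 of Anthony and Bartlett (1999). It concerns binary functions with $d$ real parameters, computed by $t$ arithmetic operations, comparisons and exponentiations. If at most $q\ge1$ of the steps are exponentiations, the VC dimension is $O(d^2q^2+dqt)$. This gives $V=O(K^2W^2)$. No bound on the weights is needed.

**Assumption 3.2 (Patch Condition).** There are $\kappa\ge1$, $q\ge1$ and an affine map $\psi:[0,1]^q\to\mathbb R^D$ such that $\mu(H)\ge\kappa^{-1}\operatorname{Leb}(\psi^{-1}(H))$ for all Borel sets $H$. The map $z^\natural\circ\psi$ is affine. For all $j\ne k$,

$$|(z^\natural_j-z^\natural_k)\circ\psi|\le\kappa,\qquad|\partial_1((z^\natural_j-z^\natural_k)\circ\psi)|\ge1/\kappa.$$

The patch may be small and low-dimensional, and nothing is required of $\mu$ outside it. All memberships may lie in an arbitrarily small neighborhood of $\mathbf 1/K$.

The condition is also generic. Suppose $\mu$ has a density bounded below on a ball, and the last hidden layer of the ReLU network is not constant there. On some smaller cube, that layer is affine with a nonzero partial derivative. Assumption 3.2 then holds for some $\kappa$, unless the output weight matrix lies in one of $\binom K2$ hyperplanes.

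**Finite-Sample Identifiability and Generalization.** For $\delta\in(0,1)$, put

$$\epsilon^2=\frac{V\log(MN)+\log(1/\delta)}M+\nu^2+\zeta,\qquad\Delta=\frac{V\log N+\log(1/\delta)}N.$$

The first step recovers the pair probabilities.

**Lemma 3.3.** *Under Assumption 3.1, with probability at least $1-\delta$, every solution satisfies $N^{-2}\|P^\star-P^\natural\|_F^2\le C\epsilon^2$. The constant depends only on $K$.*

The proof is in Appendix A. Linear algebra then gives $f^\star\approx Qf^\natural$ for a matrix in

$$\mathcal Q(\rho)=\{Q\in\mathbb R^{K\times K}:\|Q\|\le\rho,\ \|Q^{-1}\|\le\rho\},$$

where $\rho$ is a constant. The entries of $Q$ may be negative. We measure how much $Q$ mixes the clusters by

$$\omega(Q)=\max_l\max_{j<k}|Q_{lj}Q_{lk}|.$$

An invertible $Q$ has $\omega(Q)=0$ exactly when it is a permutation matrix with rescaled rows. The next lemma replaces both the SSC and the volume criterion.

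**Lemma 3.4 (Rigidity).** *Under Assumptions 3.1 and 3.2, there is $c=c(K,\kappa,\rho)>0$ such that, for all $f\in\mathcal F$ and $Q\in\mathcal Q(\rho)$,*

$$\mu\big\{x:\|f(x)-Qf^\natural(x)\|_\infty\ge c\,\omega(Q)/S^2\big\}\ge c.$$

The proof is in Appendix B. The two lemmas lead to the main result.

**Theorem 3.5 (Identifiability without Scattering).** *Suppose that Assumptions 3.1 and 3.2 hold and that $\sigma_{\min}(B^\natural)\ge1/\kappa$. There are $c,C>0$, depending only on $K$ and $\kappa$, such that the following holds whenever $\Delta\le c$. With probability at least $1-\delta$, every solution admits a permutation matrix $\Pi^\star$ with*

$$\text{(i)}\quad\frac1N\|\Pi^\star\mathbf M^\star-\mathbf M^\natural\|_F^2\le CS^4\epsilon^2,\qquad\quad\text{(ii)}\quad\|\Pi^\star f^\star-f^\natural\|_\mu^2\le C(S^4\epsilon^2+\Delta).$$

The proof is in Appendix C. To compare with Nguyen et al. (2023), take $\nu=\zeta=0$.

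- For fixed $N$, bound (i) tends to zero as $M\to\infty$. This gives their identifiability conclusion for every minimizer, without the SSC.
- In the same limit, (ii) is $\widetilde O(N^{-1})$ for a fixed architecture, against their $\widetilde O(N^{-1/2})$.
- Both bounds hold at finite $M$, and $M\gg S^4V\log(MN)$ suffices. Their finite-sample bound (their Theorem 3.4) assumes anchor items and no confusion, and needs $M\gtrsim N^2/K^2$.

The theorem also covers their regularized criterion $\mathsf{Loss}-\lambda\log\det(\mathbf M\mathbf M^\top)$. We always have $\det(\mathbf M\mathbf M^\top/N)\le1$, while $\det(\mathbf M^\natural\mathbf M^{\natural\top}/N)\ge c$ on the event used in the proof. Its minimizers therefore satisfy (4) with $\zeta=C\lambda$.

**Tightness.** Larger networks approximate curved functions better, which makes the confusion harder to detect. The factor $S^4$ is the resulting cost.

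**Proposition 3.6.** *Let $\mu$ be uniform on $[0,1]$ and let $S\ge S_0(K)$. Let $\mathcal F$ consist of the softmax networks with one hidden layer of $S-1$ ReLUs. For all $M,N$, there are two ground truths that satisfy the model assumptions of Theorem 3.5, with $\nu=0$ and $\kappa=\kappa(K)$, and have the following property. For any estimator $\hat f$, under one of them, with probability at least $1/4$,*

$$\min_\Pi\|\Pi\hat f-f^\natural\|_\mu^2\ge c(K)\min\{1,S^4/M\}.$$

*The same holds for $\|\cdot\|_N$.*

The proof is in Appendix F. The class consisting of just these two networks has $V\le2K$. So the exponents of $S$ and $M$ in Theorem 3.5 cannot be improved.

**Other Features and Activations.** Some condition on $\mu$ is needed. If $\mu$ has finite support, a large enough network represents both $f^\natural$ and $Af^\natural$ on it. The models $(f^\natural,A)$ and $(Af^\natural,I)$ are then indistinguishable.

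Some condition on the activation is needed too. Let $\operatorname{sp}(t)=\log(1+e^t)$ be the softplus function. Then $x=\operatorname{sp}(x)-\operatorname{sp}(-x)$ and $\log(ae^x+b)=\log b+\operatorname{sp}(x+\log(a/b))$. So for $f^\natural(x)=\operatorname{softmax}(x,0)$ and any positive $A$, both $f^\natural$ and $Af^\natural$ are softplus networks of width two.

For entire activations such as GELU, identifiability does hold at the population level.

**Proposition 3.7.** *Let the logits of $f$ and $f^\natural$ extend to entire functions on $\mathbb C^D$. Suppose that $\mu$ has a nonzero absolutely continuous part, the components of $f^\natural$ are linearly independent, and $B^\natural$ is invertible. If $f(x)^\top Bf(x')=f^\natural(x)^\top B^\natural f^\natural(x')$ holds $\mu\otimes\mu$-almost everywhere, then $f=\Pi f^\natural$ for some $\Pi$.*

The proof is in Appendix G.

## 4. DCC with Instance-Dependent Confusion

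**Modeling Item-Dependent Errors.** An annotator may confuse one pair of clusters on blurred images and another pair on cropped ones. We assign each item to an unobserved group $r^\natural(x)\in[R]$, and give group $s$ its own column-stochastic matrix $A^\natural_s$. Model (1) becomes

$$P^\natural_{ij}=\langle u^\natural(x_i),u^\natural(x_j)\rangle,\qquad u^\natural(x)=A^\natural_{r^\natural(x)}f^\natural(x).\tag{5}$$

The map $r^\natural$ belongs to a known class $\mathcal R$ with two properties. For each $r\in\mathcal R$, every line splits into at most $S$ intervals on which $r$ is constant. The sets $\{x:r(x)=s\}$ form a class of VC dimension at most $V$. After enlarging $S$ and $V$, this covers the arg-max of a second ReLU network.

A candidate now consists of $f\in\mathcal F$, $r\in\mathcal R$, and column-stochastic matrices $A_1,\dots,A_R$ with diagonal entries at least $2/3$. It defines $u$ and $P$ as in (5). Conditions (3) and (4) are unchanged.

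**Identifiability.** One patch no longer suffices, because it reveals nothing about the confusion in other groups.

**Assumption 4.1.** For some $\kappa\ge3$ and $\chi\ge0$, the following hold.

(a) The law $\mu$ is supported on $[0,1]^D$, with a density taking values in $[1/\kappa,\kappa]$.

(b) There is a set $\mathcal G\subseteq[0,1]^D$ with $\mu(\mathcal G)\ge1-\chi$. On $\mathcal G$, all entries of $f^\natural$ are at least $1/\kappa$, and $(z^\natural_k-z^\natural_K)_{k<K}$ is differentiable with a Jacobian $J$ satisfying $\kappa^{-2}I\preceq JJ^\top\preceq\kappa^2I$. If $K=2$, then also $\mu\{x\in\mathcal G:z_1^\natural(x)-z_2^\natural(x)\in[a,b]\}\le\kappa(b-a)$ for all $a<b$.

(c) $\mathbb E[u^\natural(x)u^\natural(x)^\top]\succeq I/\kappa$.

(d) Every diagonal entry of every $A^\natural_s$ is at least $2/3+1/\kappa$.

Suppose that (a) and (d) hold, and that $z^\natural$ is a ReLU network whose logit differences have rank $K-1$ on each affine piece. Then (b) and (c) hold with $\chi=0$ after enlarging $\kappa$. Again, no membership needs to approach the boundary of the simplex.

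Let $\tau=5$ if $K\ge3$ and $\tau=7$ if $K=2$. The following is a local form of Lemma 3.4.

**Lemma 4.2.** *Suppose Assumptions 3.1 and 4.1 hold. Let $f\in\mathcal F$, $r\in\mathcal R$ and $Q\in\mathcal Q(\rho)$. Let $E=\{x:r(x)=s,\ r^\natural(x)=s'\}$ have mass $p=\mu(E)>2\chi$. Then, with $c=c(K,D,\kappa,\rho)>0$,*

$$\mu\big\{x\in E:\|f(x)-Qf^\natural(x)\|_\infty\ge c\,p^{(\tau-1)/2}\omega(Q)/S^2\big\}\ge cp.$$

**Theorem 4.3 (Instance-Dependent Confusion).** *Under model (5) and Assumptions 3.1 and 4.1, with probability at least $1-\delta$, every solution admits a single permutation matrix $\Pi^\star$ with*

$$\frac1N\|\Pi^\star\mathbf M^\star-\mathbf M^\natural\|_F^2+\|\Pi^\star f^\star-f^\natural\|_\mu^2\le C\big((S^4\epsilon^2)^{1/\tau}+\Delta+\chi\big).$$

*The constant depends only on $K,D,R$ and $\kappa$.*

The proofs are in Appendices D and E.

**Tightness.** The slower rate comes from thin groups, across which little curvature is visible.

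**Proposition 4.4.** *Let $R=2$ and let $\mu$ be uniform on $[0,1]^{K-1}$. There are ReLU classes $\mathcal F,\mathcal R$ and constants $\kappa,c>0$, all depending only on $K$, such that the following hold for $\nu=0$ and all $M$, $N$ and $\chi>0$.*

*(i) For any estimator $\hat f$, some ground truth satisfying Assumptions 3.1 and 4.1 gives $\min_\Pi\|\Pi\hat f-f^\natural\|_\mu^2\ge cM^{-1/\tau}$ with probability at least $1/4$.*

*(ii) If $K\ge3$ and Assumption 4.1(d) is relaxed to allow diagonal entries equal to $2/3$, the same holds with the lower bound $c$.*

The proof is in Appendix F.

## 5. Related Work

The model, the loss and the identifiability question are due to Nguyen et al. (2023). Their argument builds on volume-based matrix factorization under the SSC (Fu et al., 2015; Lin et al., 2015), which Li et al. (2021) had applied to noisy class labels. Finite-sample and perturbation bounds for volume criteria were obtained by Chen et al. (2023) and Barbarino et al. (2025), under quantitative scattering conditions. For class labels, de Juan et al. (2026) give finite-sample bounds on the confusion matrix, with a bias that vanishes under a relaxed anchor condition. Existing approaches to instance-dependent label noise use anchor points (Xia et al., 2020) or several noisy labels per item (Liu et al., 2023).

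Identifying misclassification from the shape of a link function is a classical idea for binary regression with a linear index (Hausman et al., 1998; Nagelkerke and Fidler, 2015). Related identifiability results and rates exist for mixtures of experts with affine softmax gates (Jiang and Tanner, 1999; Nguyen, Ho and Rinaldo, 2024). These are the closest precedents for Lemma 3.4. The normalized-sequence argument in its proof is standard in that literature. Our lemmas add uniformity over all piecewise affine competitors and signed mixing matrices, with explicit dependence on the number of pieces and the mass of a group.

Three other tools are borrowed. Counting affine pieces along a line is a standard route to approximation lower bounds for ReLU networks (Telgarsky, 2016; Yarotsky, 2017). Lemma 3.3 follows the bracketing analysis of likelihoods (Wong and Shen, 1995). The passage from Lemma 3.4 to the sample is a small-ball argument (Mendelson, 2015).

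## 6. Conclusion

For ReLU networks and features with a continuous component, noisy pairwise annotations generically identify the memberships without scattering or volume maximization. We gave finite-sample bounds with optimal exponents in the number of annotations, for both uniform and group-dependent confusion.

**Limitations.** The guarantees rely on the softmax form of $f^\natural$, and the squared model error $\nu^2$ is amplified by $S^4$. Since $S$ can be exponential in the depth, volume regularization may still help large networks when the memberships are nearly scattered. Memberships on the boundary of the simplex are not covered, so we do not give a finite-sample theory under the SSC itself. The constant in Theorem 3.5 comes from compactness and is not explicit. We do not claim that the dependence on $V$ is optimal. The results are statistical: we provide neither an efficient algorithm for attaining (4) nor experiments.

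## A. Proof of Lemma 3.3

We treat both models at once by writing

$$P_{ij}=u(x_i)^\top Bu(x_j),\qquad u(x)=A_{r(x)}f(x).\tag{6}$$

For Section 3, take $R=1$ and $A_1=I$, so that $u=f$ and $u^\natural=f^\natural$. For Section 4, take $B=B^\natural=I$ and let the constants depend on $R$. We condition on the features.

**A finite net.** Call two candidates equivalent if they share all the values $r(x_n)$, $\lceil Mf_k(x_n)\rceil$, $\lceil MB_{jk}\rceil$ and $\lceil M[A_s]_{jk}\rceil$. The second of these is determined by $M$ threshold comparisons. By Sauer's lemma, the number $L$ of classes satisfies

$$L\le(NM+1)^{KV}(N+1)^{RV}(M+1)^{(R+1)K^2}.$$

So $\log L\le CV\log(MN)$. Pick a representative $\bar P$ of each class. Every $P$ in the class is entrywise within $\beta=C/M$ of $\bar P$.

Write $\pi_P(y\mid i,j)$ for the Bernoulli mass function with mean $P_{ij}$. Put $\pi^\circ=\pi_{P^\circ}$ and $\bar\pi=\min\{1,\pi_{\bar P}+\beta\}$. Then $\pi_P\le\bar\pi\le\pi_P+2\beta$ and $\sum_y\bar\pi\le1+2\beta$.

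**Likelihood bounds.** Let $\mathsf h^2=N^{-2}\sum_{i,j,y}(\sqrt{\bar\pi}-\sqrt{\pi^\circ})^2$. For one annotated pair,

$$\mathbb E\sqrt{\bar\pi/\pi^\circ}=N^{-2}\sum_{i,j,y}\sqrt{\bar\pi\pi^\circ}\le1+\beta-\mathsf h^2/2\le e^{\beta-\mathsf h^2/2}.$$

Apply Markov's inequality to the product over the $M$ annotations, take a union bound over the classes, and use $\pi_P\le\bar\pi$. With probability at least $1-\delta/2$, every candidate satisfies

$$\mathsf h^2\le\mathsf{Loss}(P)-\mathsf{Loss}(P^\circ)+2\beta+\frac{2\log(2L/\delta)}M.$$

By (3), $\mathbb E[\pi^\circ/\pi_{P^\natural}]\le1+\nu^2$. Markov's inequality therefore gives, with probability at least $1-\delta/2$,

$$\mathsf{Loss}(P^\natural)-\mathsf{Loss}(P^\circ)\le\nu^2+\frac{\log(2/\delta)}M.$$

**Conclusion.** Combining these bounds with (4) gives $\mathsf h^2\le C\epsilon^2$ for the class of any solution. Now use $(a-b)^2\le4(\sqrt a-\sqrt b)^2$ on $[0,1]$, together with $|P^\star_{ij}-\bar\pi(1\mid i,j)|\le2\beta$ and $|P^\circ_{ij}-P^\natural_{ij}|\le\nu$. ∎

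## B. Proof of Lemma 3.4

For a probability vector $v$, put $g=Qv$ and

$$d^{ll'}_{jk}=v_jv_k\big(Q_{lj}Q_{lk}\,g_{l'}^2-Q_{l'j}Q_{l'k}\,g_l^2\big).\tag{7}$$

Note that $|d^{ll'}_{jk}|\le C\omega(Q)$.

Fix the last $q-1$ arguments of $\psi$, and let $t\in[0,1]$ be the first. On this segment $f^\natural=\operatorname{softmax}(b+tw)$. After subtracting the last logit, $(b,w)$ lies in the compact set

$$\mathcal T=\{(b,w):b_K=w_K=0,\ \|b\|_\infty\le\kappa,\ \|w\|_\infty\le2\kappa,\ |w_j-w_k|\ge1/\kappa\text{ for }j\ne k\}.$$

Define $\Psi_{ll'}(t)=\sum_{j<k}d^{ll'}_{jk}(w_j-w_k)^2$, with (7) evaluated at $v=\operatorname{softmax}(b+tw)$.

**Mixing creates curvature.** We claim that, uniformly over $\mathcal Q(\rho)\times\mathcal T$,

$$\max_{l,l'}\max_{t\in[0,1]}|\Psi_{ll'}(t)|\ge c\,\omega(Q).\tag{8}$$

Suppose not. Then there is a sequence $(Q^n,b^n,w^n)$ with $\omega_n=\omega(Q^n)>0$ along which the left side is $o(\omega_n)$. Pass to a subsequence such that $(Q^n,b^n,w^n)\to(Q,b,w)\in\mathcal Q(\rho)\times\mathcal T$ and

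$$Q^n_{lj}Q^n_{lk}/\omega_n\to\theta_{ljk}\quad(j\ne k).$$

Then $\max|\theta_{ljk}|=1$. Set

$$G_l(t)=\sum_kQ_{lk}e^{b_k+tw_k},\qquad H_l(t)=\sum_{j<k}\theta_{ljk}(w_j-w_k)^2e^{b_j+b_k+t(w_j+w_k)}.$$

Divide $\Psi_{ll'}$ by $\omega_n$, take the limit, and clear the softmax denominator. This gives

$$H_lG_{l'}^2=H_{l'}G_l^2\quad\text{on }[0,1],\text{ for all }l,l'.\tag{9}$$

Exponentials with distinct rates are linearly independent, and $Q$ is invertible. So $G_1,\dots,G_K$ are linearly independent.

*Case $\omega(Q)>0$.* Direct expansion gives $\omega(Q)H_l=G_lG_l''-(G_l')^2$. On an interval where no $G_l$ vanishes, (9) therefore says that $(\log|G_l/G_1|)''=0$. Hence $G_l=\alpha_le^{\beta_lt}G_1$ with $\alpha_l\ne0$. By linear independence, the $\beta_l$ are distinct.

Let $X=\{w_k:Q_{1k}\ne0\}$. The rates occurring in $G_l$ are exactly $X+\beta_l$, so

$$X+\{\beta_1,\dots,\beta_K\}\subseteq\{w_1,\dots,w_K\}.$$

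Nonempty finite sets of reals satisfy $|X+Y|\ge|X|+|Y|-1$. Hence $|X|=1$, and each row of $Q$ has one nonzero entry. This contradicts $\omega(Q)>0$.

*Case $\omega(Q)=0$.* Reorder the rows so that $Q$ is diagonal. The diagonal entries of $Q^n$ stay away from zero, so its other entries are $O(\omega_n)$. As $\omega_n\to0$, it follows that $\theta_{ljk}=0$ unless $l\in\{j,k\}$. Thus

$$\frac{H_l}{G_l^2}=Q_{ll}^{-2}\sum_{k\ne l}\theta_{llk}(w_k-w_l)^2e^{b_k-b_l}e^{t(w_k-w_l)}.$$

By (9), this function does not depend on $l$. When $w_l$ is the largest slope, only negative rates occur in it. When $w_l$ is the smallest, only positive rates occur. So the function is zero. For each $l$ the rates $w_k-w_l$ are distinct, so every $\theta_{llk}$ vanishes. This contradicts $\max|\theta_{ljk}|=1$ and proves (8).

**Curvature forces a residual.** We have $|\Psi_{ll'}'|\le C\omega(Q)$. By (8), there are $l,l'$ and an interval in $[0,1]$ of fixed length $c_1>0$ on which $|\Psi_{ll'}|\ge c\,\omega(Q)$.

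Let $h=c_2/S$, with $c_2$ small. Remove from the interval all points within $h$ of $0$, of $1$, or of a breakpoint of the logits of $f$. The removed length is at most $2h(S+1)\le c_1/2$. For each remaining $t$, Lemma B.1 gives

$$\|f-Qf^\natural\|_\infty\ge ch^2\big(c\,\omega(Q)-Ch^2\omega(Q)\big)\ge c\,\omega(Q)/S^2$$

at one of $t-h$, $t$, $t+h$. So this inequality holds on a subset of $[0,1]$ of length at least $c_1/6$. Integrating over the other $q-1$ arguments shows that it holds on a set of $\mu$-measure at least $c_1/(6\kappa)$. ∎

### B.1 Supporting lemma

**Lemma B.1.** *Let the logits of $f$ and $f^\natural$ be affine on $\{x+t\xi:|t|\le h\}$, with $z^\natural(x+t\xi)=z^\natural(x)+tw$. Suppose that $h|w_j-w_k|\le1$ for all $j,k$ and that $\|Q\|\le\rho$. Evaluate (7) at $v=f^\natural(x)$. Then, for all $l,l'$,*

$$\max_{t\in\{0,\pm h\}}\|(f-Qf^\natural)(x+t\xi)\|_\infty\ge c(\rho)\,h^2\Big(\Big|\sum_{j<k}d^{ll'}_{jk}(w_j-w_k)^2\Big|-h^2\sum_{j<k}|d^{ll'}_{jk}|(w_j-w_k)^4\Big).$$

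*Proof.* Consider the polynomial

$$\Phi(a^-,a,a^+)=a^-_la^+_l\,a_{l'}^2-a^-_{l'}a^+_{l'}\,a_l^2.$$

The logits of $f$ are affine, so $f_l(x-h\xi)f_l(x+h\xi)/f_l(x)^2$ does not depend on $l$. Hence $\Phi$ vanishes at the three values of $f$.

The three values of $Qf^\natural$ are $g^-,g,g^+$, where $g^\pm_l=\sum_kQ_{lk}v_ke^{\pm hw_k}/Z_\pm$ and $Z_\pm=\sum_kv_ke^{\pm hw_k}$. Expanding the product gives

$$Z_+Z_-\,g_l^+g_l^-=g_l^2+\sum_{j<k}Q_{lj}Q_{lk}v_jv_k\big(2\cosh(h(w_j-w_k))-2\big).$$

Therefore

$$Z_+Z_-\,\Phi(g^-,g,g^+)=\sum_{j<k}d^{ll'}_{jk}\big(2\cosh(h(w_j-w_k))-2\big).$$

We have $Z_+Z_-\le e$, and $|2\cosh s-2-s^2|\le s^4$ for $|s|\le1$. The claim follows because $\Phi$ is Lipschitz on bounded sets. ∎

## C. Proof of Theorem 3.5

Both errors are at most $2$, so we may assume that $\epsilon$ is below a small constant. We apply Lemmas C.1 and C.2 with $\delta/2$, which only changes constants.

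For a unit vector $a$, Assumption 3.2 gives

$$\mathbb E(a^\top f^\natural)^2\ge\kappa^{-1}\min_{(b,w)\in\mathcal T}\int_0^1\big(a^\top\operatorname{softmax}(b+tw)\big)^2dt\ge c.$$

The last step uses compactness in $(a,b,w)$ and the linear independence of exponentials. Lemma C.1 now provides $Q\in\mathcal Q(C)$ with

$$\|f^\star-Qf^\natural\|_N\le C\epsilon,\qquad\|Q^\top\mathbf 1-\mathbf 1\|\le C\epsilon.$$

Apply Lemma 3.4 to $f^\star$ and $Q$. Since $\Delta$ is small, Lemma C.2 shows that the set in Lemma 3.4 also has $\hat\mu$-measure at least a constant. Hence

$$c\,\omega(Q)/S^2\le\|f^\star-Qf^\natural\|_N\le C\epsilon.$$

Lemma C.3 gives $\Pi$ with $\|Q-\Pi\|\le CS^2\epsilon$. Thus $\|f^\star-\Pi f^\natural\|_N\le CS^2\epsilon$, which is (i) with $\Pi^\star=\Pi^\top$. The last statement of Lemma C.2 gives (ii). ∎

### C.1 Supporting lemmas

The first two lemmas use the notation (6) and apply to both models.

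**Lemma C.1.** *Suppose that $\mathbb E[u^\natural u^{\natural\top}]\succeq c_0I$ and $\sigma_{\min}(B^\natural)\ge c_0$. If $\epsilon$ and $\Delta$ are small enough, then with probability at least $1-\delta$ every solution admits $Q\in\mathcal Q(C)$ with*

$$\|u^\star-Qu^\natural\|_N+\|Q^\top\mathbf 1-\mathbf 1\|+\|Q^\top B^\star Q-B^\natural\|\le C\epsilon.$$

*All constants depend only on $c_0,K,R$.*

*Proof.* Let $U^\natural=N^{-1/2}[u^\natural(x_1),\dots,u^\natural(x_N)]$, and define $U^\star$ likewise. Both have Frobenius norm at most $1$. By Hoeffding's inequality and Appendix A, with probability at least $1-\delta$,

$$\|U^\natural U^{\natural\top}-\mathbb E[u^\natural u^{\natural\top}]\|\le C\sqrt\Delta,\qquad\|U^{\star\top}B^\star U^\star-U^{\natural\top}B^\natural U^\natural\|_F\le C\epsilon.$$

The first bound gives $\sigma_K(U^\natural)\ge c$. Multiply the matrix in the second bound on the left by $Y=(U^\natural U^{\natural\top}B^\natural)^{-1}U^\natural$. With $T=YU^{\star\top}B^\star$, we get $\|T\|\le C$ and $\|TU^\star-U^\natural\|_F\le C\epsilon$. By Weyl's inequality,

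$$\sigma_{\min}(T)\ge\sigma_K(TU^\star)\ge c-C\epsilon\ge c/2.$$

So $Q=T^{-1}$ lies in $\mathcal Q(C)$, and $\|U^\star-QU^\natural\|_F\le C\epsilon$. Since $\mathbf 1^\top U^\star=\mathbf 1^\top U^\natural$, it follows that

$$\|(\mathbf 1^\top Q-\mathbf 1^\top)U^\natural\|\le C\epsilon,\qquad\|U^{\natural\top}(Q^\top B^\star Q-B^\natural)U^\natural\|\le C\epsilon.$$

Using $\sigma_K(U^\natural)\ge c$ once more finishes the proof. ∎

**Lemma C.2.** *With probability at least $1-\delta$, all sets*

$$H=\{x:r(x)=s,\ r^\natural(x)=s',\ \|f(x)-Qf^\natural(x)\|_\infty\ge t\},$$

*with $f\in\mathcal F$, $r\in\mathcal R$, $s,s'\in[R]$, $Q\in\mathbb R^{K\times K}$ and $t\ge0$, satisfy*

$$\mu(H)\le2\hat\mu(H)+C\Delta,\qquad\hat\mu(H)\le2\mu(H)+C\Delta.$$

*On this event, $\|f-\Pi f^\natural\|_\mu^2\le C(\|f-\Pi f^\natural\|_N^2+\Delta)$ for all $f\in\mathcal F$ and all $\Pi$.*

*Proof.* Since $\mathbf 1^\top f=1$, the threshold $t$ can be absorbed into a linear form in $f$. So $H$ is a fixed Boolean combination of two group sets and $2K$ sets of the form $\{a^\top f+b^\top f^\natural>0\}$. By Sauer's lemma, the growth function $\mathbb S$ of this family satisfies $\log\mathbb S(2N)\le CV\log N$.

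We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). They state that, with probability at least $1-\delta/2$ each, both

$$\sup_H\frac{\mu(H)-\hat\mu(H)}{\sqrt{\mu(H)}}\qquad\text{and}\qquad\sup_H\frac{\hat\mu(H)-\mu(H)}{\sqrt{\hat\mu(H)}}$$

are at most $2\sqrt{(\log\mathbb S(2N)+\log(8/\delta))/N}$. The first claim follows by the AM–GM inequality. For the second, take $Q=\Pi$, sum over $s,s'$, integrate against $2t\,dt$ on $[0,1]$, and use the equivalence of norms on $\mathbb R^K$. ∎

**Lemma C.3.** *Every $Q\in\mathcal Q(\rho)$ admits $\Pi$ with $\|Q-\Pi\|\le C(K,\rho)\big(\omega(Q)+\|Q^\top\mathbf 1-\mathbf 1\|\big)$.*

*Proof.* Each row has an entry of modulus at least $1/(\rho\sqrt K)$. Its other entries then have modulus at most $\rho\sqrt K\,\omega(Q)$. Setting those to zero gives $Q'$ with $\|Q-Q'\|\le C\omega(Q)$.

If $C\omega(Q)\ge1/\rho$, the claim holds for any $\Pi$ with a large enough constant. Otherwise $Q'$ is invertible, so it has exactly one nonzero entry in each row and column. These entries are its column sums, and they are within $C\omega(Q)+\|Q^\top\mathbf 1-\mathbf 1\|$ of $1$. ∎

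## D. Proof of Lemma 4.2

We may assume that $\omega(Q)>0$. Let $\gamma(x)=\max_{l,l',j<k}|d^{ll'}_{jk}|$, with (7) evaluated at $v=f^\natural(x)$. Note that $\mu(E\cap\mathcal G)\ge p/2$. We first find a set $E_1\subseteq E\cap\mathcal G$ such that

$$\mu(E_1)\ge p/4,\qquad\gamma(x)\ge c\,p^{(\tau-5)/2}\omega(Q)\quad\text{on }E_1.\tag{10}$$

**Proof of (10) for $K\ge3$.** We show that $\omega(Q)\le C\gamma$ at every $x\in\mathcal G$. Since $\omega(Q)\le\rho^2$, we may assume that $\gamma$ is below a small constant.

As $\|g\|\ge\|v\|/\rho$, some index $l_0$ has $|g_{l_0}|\ge c$. Put $a_{jk}=Q_{l_0j}Q_{l_0k}/g_{l_0}^2$, so that $|a_{jk}|\le C$. The entries of $v$ are at least $1/\kappa$, so (7) gives

$$|Q_{lj}Q_{lk}-a_{jk}g_l^2|\le C\gamma\quad\text{for all }l\text{ and }j\ne k.\tag{11}$$

Row $l$ has an entry of modulus at least $c$. By (11), its other entries have modulus at most $C(g_l^2+\gamma)$. Hence $|g_l|\ge c-C(g_l^2+\gamma)$. As $\gamma$ is small, this forces $|g_l|\ge c'$ for every $l$.

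Given $j\ne k$, choose a third index $i$. Multiply the expression in (11) for $(j,k)$ by $Q_{li}$, multiply the one for $(i,j)$ by $Q_{lk}$, and subtract. The triple products cancel, leaving

$$g_l^2\,|a_{jk}Q_{li}-a_{ij}Q_{lk}|\le C\gamma\quad\text{for all }l.$$

So $\|Q(a_{jk}e_i-a_{ij}e_k)\|\le C\gamma$. Since $\|Q^{-1}\|\le\rho$, we get $|a_{jk}|\le C\gamma$. Then (11) gives $\omega(Q)\le C\gamma$.

**Proof of (10) for $K=2$.** Put $\alpha=Q_{11}Q_{21}$ and $\beta=Q_{12}Q_{22}$. Expansion gives

$$d^{12}_{12}=v_1v_2(\beta v_2^2-\alpha v_1^2)\det Q,$$

$$Q_{11}Q_{12}\det Q=Q_{11}^2\beta-Q_{12}^2\alpha,\qquad Q_{21}Q_{22}\det Q=Q_{22}^2\alpha-Q_{21}^2\beta.$$

The second line shows that $m:=\max\{|\alpha|,|\beta|\}\ge c\,\omega(Q)$. On $\mathcal G$, the first line gives $\gamma\ge c|\beta-\alpha e^{2\lambda}|$, where $\lambda=z_1^\natural-z_2^\natural\in[-\log\kappa,\log\kappa]$.

For $t\le1/2$, consider the values of $\lambda$ in this range with $|\beta-\alpha e^{2\lambda}|<tm$. If $|\alpha|\le m/(2\kappa^2)$, there are none. Otherwise $\beta-\alpha e^{2\lambda}$ is monotone with derivative of modulus at least $m/\kappa^4$, so they form an interval of length at most $2\kappa^4t$. Take $t=p/(8\kappa^5)$. By Assumption 4.1(b), the corresponding points of $\mathcal G$ have mass at most $p/4$. Removing them from $E\cap\mathcal G$ gives $E_1$.

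**Avoiding breakpoints.** Let $\Xi=\{e_a\}\cup\{e_a+e_b:a<b\}\subset\mathbb R^D$. Call $x$ *regular* if, for every $\xi\in\Xi$, the segment $\{x+t\xi:|t|\le h\}$ lies in the cube, the logits $z,z^\natural$ are affine on it, and $r,r^\natural$ are constant on it.

On each line, the segment has to avoid at most $4S+2$ points. By Fubini's theorem and Assumption 4.1(a), the irregular points have mass at most $CSh$. Take $h=c_1p/S$ with $c_1$ small. Then the set $E_2$ of regular points of $E_1$ has mass at least $p/8$.

**Bounding the residual from below.** Fix $x\in E_2$, choose $l,l'$ attaining $\gamma(x)$, and drop these superscripts. Let $L$ be the symmetric matrix of the quadratic form $\sum_{j<k}d_{jk}(w_j-w_k)^2$ on $\{w:w_K=0\}$. Its off-diagonal entries are $-d_{jk}$, and its $j$th row sums to $d_{jK}$. Hence $\|L\|\ge c\gamma$, and

$$\|J^\top LJ\|\ge\kappa^{-2}\|L\|\ge c\gamma.$$

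By polarization, some $\xi\in\Xi$ has $|\xi^\top J^\top LJ\xi|\ge c\gamma$. Lemma B.1 and (10) then give, at one of $x$ and $x\pm h\xi$,

$$\|f-Qf^\natural\|_\infty\ge ch^2(c\gamma-Ch^2\gamma)\ge c\,p^{(\tau-1)/2}\omega(Q)/S^2.$$

That point lies in $E\cap[0,1]^D$, because $x$ is regular. So $E_2$ is covered by $2|\Xi|+1$ translates of the subset of $E\cap[0,1]^D$ where this inequality holds. By Assumption 4.1(a), that subset has mass at least $cp$. ∎

## E. Proof of Theorem 4.3

Put $p_0=C_0\big((S^4\epsilon^2)^{1/\tau}+\Delta+\chi\big)$, where $C_0$ is a large constant. The constants $c,C$ below do not depend on $C_0$. If $p_0>R^{-2}$, the theorem holds because both errors are at most $2$. Otherwise $\epsilon,\Delta\le1/C_0$, and we work on the events of Lemmas C.1 and C.2, each applied with $\delta/2$. Since $B^\star=B^\natural=I$, the matrix $Q$ of Lemma C.1 satisfies $\|Q^\top Q-I\|\le C\epsilon$.

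**One permutation for each cell.** The $R^2$ cells $E=\{r^\star=s,\ r^\natural=s'\}$ partition the feature space. Write $A^\star_E=A^\star_s$ and $A^\natural_E=A^\natural_{s'}$. Call $E$ *large* if $p=\mu(E)\ge p_0$. At least one cell is large.

A column-stochastic matrix with diagonal entries at least $2/3$ is within $2/3$ of $I$ in the $\ell_1$ operator norm. So its inverse has $\ell_1$ operator norm at most $3$. Hence

$$Q_E:=(A^\star_E)^{-1}QA^\natural_E\in\mathcal Q(C),\qquad\|Q_E^\top\mathbf 1-\mathbf 1\|\le C\epsilon.$$

On $E$ we have $f^\star-Q_Ef^\natural=(A_E^\star)^{-1}(u^\star-Qu^\natural)$. Therefore

$$\int_E\|f^\star-Q_Ef^\natural\|^2d\hat\mu\le C\epsilon^2.\tag{12}$$

Let $E$ be large, and apply Lemma 4.2 to $f^\star$, $r^\star$ and $Q_E$. By Lemma C.2, the resulting set has $\hat\mu$-measure at least $(cp-C\Delta)/2\ge cp/4$. So (12) gives $p^\tau\omega(Q_E)^2\le CS^4\epsilon^2$. Lemma C.3 provides $\Pi_E$ with

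$$\|Q_E-\Pi_E\|^2\le CS^4\epsilon^2/p^\tau\le CC_0^{-\tau}(p_0/p)^\tau.\tag{13}$$

**The permutations agree.** For large cells $E$ and $F$,

$$Q_E^\top A_E^{\star\top}A_F^\star Q_F=A_E^{\natural\top}Q^\top QA_F^\natural.$$

By (13) and $\|Q^\top Q-I\|\le C\epsilon$,

$$\|\Pi_E^\top A_E^{\star\top}A_F^\star\Pi_F-A_E^{\natural\top}A_F^\natural\|\le C/C_0.\tag{14}$$

Suppose that $\Pi_E\ne\Pi_F$. Then $\Pi_Ee_j=\Pi_Fe_k=e_l$ for some $l$ and some $j\ne k$. The $(j,k)$ entry of the first matrix in (14) is at least $[A_E^\star]_{ll}[A_F^\star]_{ll}\ge4/9$.

For the second matrix, let $a=A_E^\natural e_j$ and $b=A_F^\natural e_k$. Both $a_k$ and $1-b_k$ are at most $\eta:=1/3-1/\kappa$. Thus

$$a^\top b\le a_kb_k+(1-a_k)(1-b_k)\le2\eta(1-\eta)\le\frac49-\frac2{3\kappa}.$$

For large $C_0$, this contradicts (14). So all large cells share one permutation $\Pi$.

**Summing over the cells.** Lemma C.2 with $t=0$ gives $\hat\mu(E)\le2\mu(E)+C\Delta$. By (12) and (13), a large cell contributes at most

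$$C\epsilon^2+Cp\,(p_0/p)^\tau\le Cp_0$$

to $\|f^\star-\Pi f^\natural\|_N^2$. Any other cell contributes at most $2\hat\mu(E)\le Cp_0$. Summing proves the bound on the seen items, with $\Pi^\star=\Pi^\top$. Lemma C.2 transfers it to $\mu$. ∎

## F. Proofs of Propositions 3.6 and 4.4

We use Le Cam's two-point method. Suppose two ground truths have memberships $f_0,f_1$ with $\min_\Pi\|\Pi f_0-f_1\|_\mu\ge2a$, and their data laws have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So any estimator has error at least $a$, with probability at least $1/4$, under one of the two. The same argument applies to $\|\cdot\|_N$ if the separation holds for every sample.

In all constructions below, the feature law is the same under both truths, and all pair probabilities lie in $[c,1-c]$. Write $u_0,u_1$ for the confused memberships and $P^0,P^1$ for the pair probabilities. The chain rule gives

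$$\mathrm{KL}\le CM\,\mathbb E(P^0_{i_1j_1}-P^1_{i_1j_1})^2\le CM\|u_0-u_1\|_\mu^2.\tag{15}$$

All constants in this appendix depend only on $K$.

**Proof of Proposition 3.6.** Let $\ell(x)=(1+x)(1,2,\dots,K)^\top$ and $A_t=(1-t)I+t\mathbf 1\mathbf 1^\top/K$. For small $t\ge0$, the vector $A_t^{-1}e^{\ell(x)}$ is positive on $[0,1]$. Fix a smooth $\theta:[0,1]\to[0,1]$ that equals $0$ on $[0,1/3]$ and $1$ on $[2/3,1]$. Define

$$\bar z_0=(1-\theta)\ell+\theta\log(A_t^{-1}e^\ell),\qquad\bar z_1=\log(A_te^{\bar z_0}).$$

Then $\operatorname{softmax}(\bar z_1)=A_t\operatorname{softmax}(\bar z_0)$. Also $\bar z_0=\ell$ on $[0,1/3]$ and $\bar z_1=\ell$ on $[2/3,1]$. Both functions are smooth in $(t,x)$ and equal $\ell$ at $t=0$. Hence $\|\bar z_i-\ell\|+\|\partial_x^2\bar z_i\|\le Ct$.

Let $n=3\lfloor(S-1)/3\rfloor$, and let $z_i$ interpolate $\bar z_i$ linearly at the multiples of $1/n$. It is represented on $[0,1]$ by $n$ ReLUs, and $\|z_i-\bar z_i\|\le Ct/S^2$. Put $f_i=\operatorname{softmax}(z_i)$.

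Take the two truths $(f_0,A_t)$ and $(f_1,I)$. Each has logits equal to $\ell$ on a third of the interval, so Assumption 3.2 holds with $\kappa=\kappa(K)$. Both confusion matrices are well conditioned. We have $\|A_tf_0-f_1\|\le Ct/S^2$ pointwise. By (15), the choice $t=c\min\{1,S^2/\sqrt M\}$ makes $\mathrm{KL}\le1/2$.

The distance to $\mathbf 1/K$ is invariant under permutations, and $A_t$ multiplies it by $1-t$. Since $\|f_0(x)-\mathbf 1/K\|\ge c$, every $x$ and $\Pi$ satisfy

$$\|\Pi f_0(x)-f_1(x)\|\ge t\|f_0(x)-\mathbf 1/K\|-Ct/S^2\ge ct/2,$$

provided that $S\ge S_0(K)$. This gives the required separation in both norms. ∎

**A gluing construction.** For Proposition 4.4, let

$$\ell(x)=\big(x_1-\tfrac12+\log\tfrac43,\ 0,\ x_2,\dots,x_{K-1}\big)^\top,\qquad f_0=\operatorname{softmax}(\ell).$$

Here $x_1,\dots,x_{K-1}$ are the coordinates of $x$. We will choose an affine map $\tilde\ell$ and a piecewise affine function $\phi(x_1)$. The two groups are $\{\phi\le0\}$ and $\{\phi>0\}$. With $\phi_+=\max\{\phi,0\}$ and entrywise operations, put

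$$f_1=\operatorname{softmax}\Big(\ell+\max\big\{-T\phi_+,\ \min\{\tilde\ell-\ell,\ T\phi_+\}\big\}\Big).$$

This is a ReLU network whose size depends only on $K$. Each logit lies between the corresponding entries of $\ell$ and $\tilde\ell$. The logits equal $\ell$ on $\{\phi\le0\}$. They equal $\tilde\ell$ on $\{\phi>0\}$, outside a transition layer of mass at most $C/T$. We take $T$ so large that this mass is at most $\min\{\chi,c/M\}$, and we exclude the closed layer from $\mathcal G$.

In both parts below, $\ell$ and $\tilde\ell$ are fixed maps whose logit differences have rank $K-1$. This gives Assumption 4.1(b). On $\{x_1\le1/4\}$, each $u_i$ is a fixed invertible matrix times $f_0$. This gives Assumption 4.1(c).

**Proof of Proposition 4.4(i).** Let

$$A=\begin{pmatrix}0.9&0.2\\0.1&0.8\end{pmatrix}\oplus I_{K-2}.$$

Then $\log(Ae^\ell)=(\lambda_1(x_1),\lambda_2(x_1),x_2,\dots,x_{K-1})^\top$ for smooth functions $\lambda_1,\lambda_2$. At $x_1=1/2$,

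$$\lambda_1'=6/7,\qquad\lambda_2'=1/7,\qquad\lambda_1''=\lambda_2''=6/49.$$

Obtain $\tilde\ell$ from $\log(Ae^\ell)$ by replacing $\lambda_1,\lambda_2$ with their tangent lines at $1/2$. Let $\phi=p-|x_1-1/2|$, with $p\le1/4$.

The first truth has membership $f_0$ and confusion $A$ in both groups. The second has membership $f_1$, with confusion $I$ on $\{\phi>0\}$ and $A$ elsewhere. On $\{\phi>0\}$, Taylor's theorem gives

$$\|\operatorname{softmax}(\tilde\ell)-Af_0\|\le Cp^2.$$

For $K=2$, only $\lambda_1-\lambda_2$ matters. Its second derivative vanishes at $1/2$, so the bound improves to $Cp^3$. In both cases, (15) gives $\mathrm{KL}\le CM(p^\tau+1/T)$. This is at most $1/2$ for $p=cM^{-1/\tau}$.

At $x_1=1/2$, the matrix $A$ changes the first two entries of $e^\ell$ from $(4/3,1)$ to $(7/5,14/15)$. This keeps their sum and strictly increases their sum of squares. So for small $p$, we have $\|f_1(x)\|-\|f_0(x)\|\ge c$ on $\{\phi>0\}$, outside the transition layer. Permutations preserve norms, so $\min_\Pi\|\Pi f_0-f_1\|_\mu^2\ge cp$ for large $T$. ∎

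**Proof of Proposition 4.4(ii).** Let $\Gamma$ be a permutation matrix that cycles the first three clusters and fixes the others. Put

$$A_\pm=\tfrac23I+\tfrac13\Gamma^{\pm1},\qquad\tilde\ell=\Gamma^{-1}\ell,\qquad\phi=x_1-\tfrac12.$$

The first truth has membership $f_0$, with confusion $A_+$ on $\{\phi\le0\}$ and $A_-$ on $\{\phi>0\}$. The second has membership $f_1$, with these two matrices exchanged.

The matrices $A_+,A_-,\Gamma$ commute, $A_+^\top=A_-$, and $\Gamma^3=I$. Therefore

$$A_+^\top A_+=A_-^\top A_-=\Gamma A_+^\top A_+\Gamma^{-1},$$

$$A_+^\top A_-=\tfrac49I+\tfrac49\Gamma^{-1}+\tfrac19\Gamma=A_-^\top A_+\Gamma^{-1}.$$

So the two truths give the same probability to every pair of items outside the transition layer. By the first inequality in (15), $\mathrm{KL}\le CM/T\le1/2$.

Every $\Pi$ differs from $I$ or from $\Gamma^{-1}$, and the entries of $f_0$ are distinct almost everywhere. In the first case, $\Pi f_0$ is a fixed positive $L^2$ distance from $f_1$ on $\{x_1\le1/4\}$. In the second case, the same holds on $\{x_1\ge3/4\}$. Hence $\min_\Pi\|\Pi f_0-f_1\|_\mu\ge c$. ∎

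## G. Proof of Proposition 3.7

Both sides of the assumed identity are real-analytic and agree on a set of positive Lebesgue measure. So they agree everywhere. Evaluate the identity at $K$ points $x'$ whose vectors $f^\natural(x')$ are linearly independent. This gives $f^\natural=Tf$ for some matrix $T$. The components of $f^\natural$ are linearly independent, so $T$ is invertible. Thus $f=Qf^\natural$ with $Q=T^{-1}$, and summing the entries gives $\mathbf 1^\top Q=\mathbf 1^\top$.

By linear independence, no difference $z_j^\natural-z_k^\natural$ with $j\ne k$ is constant. By analyticity, there is a line on which none of them is constant. Restrict all functions to this line and extend them to $\mathbb C$. Then $Qe^{z^\natural}=He^z$, where $H=e^{-z_1}[Qe^{z^\natural}]_1$ is entire. Since $Q$ is invertible, $H$ has no zeros. So for each $l$ there is an entire function $g_l$ with

$$\sum_kQ_{lk}e^{z_k^\natural}=e^{g_l}.$$

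Borel's theorem (Borel, 1897) states that exponentials of entire functions are linearly independent if no two exponents differ by a constant. Hence $g_l-z_k^\natural$ is constant for exactly one $k$, and all other entries in row $l$ of $Q$ vanish. An invertible matrix with one nonzero entry in each row and unit column sums is a permutation matrix. ∎
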